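# PROXIMITY IN MIXED INTEGER PROGRAMS BY THE PIGEONHOLE PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair and Jeroslow proved that, for a consistent mixed-integer program with a rational constraint matrix, every optimum of the linear programming relaxation lies within a fixed distance of a mixed-integer optimum. The distance does not depend on the right-hand-side, so the gap between the two optimal values is bounded. We derive this theorem from one application of the pigeonhole principle to equally spaced points on a line segment. The proof uses no duality, cone decomposition, determinants or geometry of numbers. For an integer matrix, it bounds the distance in the maximum norm by the product of the $\ell_1$-norms of the nonzero rows.

**Key words:**

1) Integer programming
2) Value function
3) Proximity
4) Pigeonhole principle

---

This paper gives an elementary proof of the main theorem of Blair and Jeroslow [3]. That theorem compares the program

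$$\text{(MIP)}\qquad \begin{array}{rl}\inf & cx+dy\\ \text{subject to} & Ax+By=b\\ & x,\,y\ge 0\\ & x \text{ integer}\end{array}$$

with its relaxation (LP), in which $x$ need not be integer. Here $x\in R^r$, $y\in R^s$ and $b\in R^m$. We write $G(b)$ and $L(b)$ for the values of (MIP) and (LP), and call the right-hand-side (r.h.s.) $b$ *feasible* when (MIP) is consistent.

For rational data and feasible $b$, [3, Theorem 1.2] places an optimum of (MIP) within a distance $\Delta$ of any given optimum of (LP), with $\Delta$ independent of $b$. It follows that $G-L$ is bounded when these values are finite [3, Corollary 1.3]. The proof in [3] rests on complementary slackness and on a sensitivity theorem from [2].

The simplest later proof we know is that of Cook, Gerards, Schrijver and Tardos [4], which Paat, Weismantel and Weltge [7] freed from duality. It obtains uniformity in $b$ from the theorem that a rational polyhedral cone has finitely many integer generators. For pure-integer programs there are also proofs based on the Steinitz lemma [5] and on Minkowski's convex body theorem [1].

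Here a direct count takes the place of these auxiliary theorems (Lemma 1.1). The proximity theorem (Theorem 1.2) and the bound on the gap (Corollary 1.3) each follow in a few lines. The only other tool is that a linear function attains its minimum on a nonempty compact set. The count adapts a device of Pottier [8], and the exchange by which we apply it comes from [4], [5], [7]; details follow Corollary 1.3. In Section 2, the same count gives the sensitivity theorem that [3] takes from [2] (Theorem 2.2), and the existence of optima when $G(0)=0$ (Corollary 2.3). We do not treat the dual programs of [3].

Our only standing assumption is:

(SA) $\quad A$ and $B$ are rational.

The vectors $b,c,d$ may be real. After multiplying each equation by a positive integer depending only on $A$ and $B$, and deleting zero rows, we may suppose:

(SA)' $\quad M=[A\;\,B]$ is an integer matrix with nonzero rows $M_1,\dots,M_m$.

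Put $n=r+s$, $z=(x,y)$ and $f=(c,d)$. For a vector $v$, let $|v|=\sum_j|v_j|$, as in [3], and let $\|v\|=\max_j|v_j|$. The integer part $\lfloor v\rfloor$ and the fractional part $\{v\}=v-\lfloor v\rfloor$ are taken coordinatewise. Finally, set

$$N=|M_1|\,|M_2|\cdots|M_m|. \tag{1}$$

## Section 1: Proximity and Value Gaps

The following lemma involves neither the objective nor the distinction between $x$ and $y$. In its proof, a vector $g$ is said to be *between $0$ and $e$* if $0\le g_j\le e_j$ or $e_j\le g_j\le 0$ for each $j$.

**Lemma 1.1:** Let $z,w\ge 0$ be real vectors with $Mz=Mw$. Then some integer vector $g$ satisfies

$$Mg=0,\qquad z+g\ge 0,\qquad w-g\ge 0 \tag{2}$$

and $\|z+g-w\|<N$.

**Proof:** Put $e=\lfloor w\rfloor-\lfloor z\rfloor$. There are finitely many integer vectors $g$ between $0$ and $e$ with $Mg=0$, and $0$ is among them. Choose one with $|g|$ largest. Since $-z\le 0\le w$ and $-z\le e\le w$, we have $-z\le g\le w$. Thus (2) holds.

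Suppose that $\|z+g-w\|\ge N$. Let $p^0=z+g,\ p^1,\dots,\ p^N=w$ be equally spaced points on the segment from $z+g$ to $w$. They all have the same image under $M$, so for all $i,k,l$,

$$\bigl|M_i\lfloor p^l\rfloor-M_i\lfloor p^k\rfloor\bigr|=\bigl|M_i\bigl(\{p^k\}-\{p^l\}\bigr)\bigr|<|M_i|. \tag{3}$$

As $k$ varies, the integer $M_i\lfloor p^k\rfloor$ therefore takes at most $|M_i|$ values, and the vector $M\lfloor p^k\rfloor$ takes at most $N$ values. There are $N+1$ points, so for some $k<l$ the integer vector

$$h=\lfloor p^l\rfloor-\lfloor p^k\rfloor \tag{4}$$

has $Mh=0$.

Some coordinate moves by at least $1$ from each point to the next, so $h\ne0$. Every coordinate moves monotonically, so $h$ is between $0$ and $\lfloor p^N\rfloor-\lfloor p^0\rfloor=e-g$. But then $g+h$ is between $0$ and $e$, and $|g+h|=|g|+|h|>|g|$. This contradicts the choice of $g$.

Q.E.D.

**Theorem 1.2:** Assume (SA)'. If (MIP) is consistent and $z^o$ is any optimum of (LP), then (MIP) has an optimum $z^I$ with

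$$\|z^I-z^o\|\le N. \tag{5}$$

In particular $|z^I-z^o|\le\Delta$, where $\Delta=nN$ is independent of $b$, $c$ and $d$.

**Proof:** Let $K$ be the set of feasible solutions $z$ of (MIP) with $\|z-z^o\|\le N$. It is closed and bounded.

Given any feasible solution $z$ of (MIP), take $g$ from Lemma 1.1 with $w=z^o$. Since $g$ is integer, $z+g\in K$. Since $z^o-g$ is feasible in (LP) and $z^o$ is optimal, $fg\le0$. Hence $f(z+g)\le fz$.

So $K$ is nonempty, and a point $z^I$ minimizing $f$ on $K$ is optimal in (MIP).

Q.E.D.

**Corollary 1.3:** Assume (SA)'. For every feasible $b$,

$$L(b)\le G(b)\le L(b)+N|f|, \tag{6}$$

where the value $-\infty$ is allowed. If $G(0)=0$, as is assumed throughout [3], then both values are finite and

$$\sup\{\,|G(b)-L(b)| : b \text{ feasible}\,\}\le N|f|. \tag{7}$$

**Proof:** The first inequality holds because (LP) is a relaxation. For the second, let $z$ be feasible in (MIP) and $w$ feasible in (LP), and take $g$ from Lemma 1.1. Then $z+g$ is feasible in (MIP), so

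$$G(b)\le f(z+g)\le fw+N|f|.$$

Taking the infimum over $w$ gives (6). The finiteness of the values when $G(0)=0$ is quoted as known in [3], and is proved independently in Corollary 2.3 below. With it, (6) gives (7).

Q.E.D.

Two ideas in this argument are borrowed. The first is to add a sign-compatible integer solution of $Mg=0$ to one point and subtract it from the other. This goes back to [4]. It appears without duality, and with an extremal choice like ours, in [5, Lemmas 5 and 6] and [7, Section 2].

The second is to follow lattice points near a segment until their images under $M$ repeat. Pottier [8], whose argument we cite from memory, used this to bound the minimal non-negative solutions of homogeneous Diophantine systems in terms of row sums. Repeated images are also counted in [5], along a path supplied by the Steinitz lemma. A tube around the segment joining the two optima is used in [1].

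What we add is the observation that rounding down the segment between two *real* solutions already produces the exchange vector. In [4] one forms the cone determined by the signs of $z-z^o$, obtains integer generators for it, expands $z-z^o$ in those generators, and rounds the coefficients. Cramer's rule and Carathéodory's theorem then give the constant. All of these steps are replaced by (3) and (4). Continuous variables need no separate treatment, $z^o$ need not be a vertex, and the existence of an optimum of (MIP) is proved along the way.

Although the count is crude, its constant cannot be improved by any fixed factor.

**Example:** For integers $a\ge2$ and $m\ge1$, consider

$$\begin{array}{rl}\min & y_m\\ \text{subject to} & ax-y_1=1\\ & ay_{i-1}-y_i=0,\quad i=2,\dots,m\\ & x,\,y\ge0,\quad x\text{ integer.}\end{array} \tag{8}$$

The equations say that $y_i=a^{i-1}(ax-1)$. The unique optimum of the relaxation has $x=1/a$, and that of (8) has $x=1$. Hence

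$$\|z^I-z^o\|=G(b)-L(b)=a^{m-1}(a-1),$$

while $N=(a+1)^m$ and $|f|=1$. For fixed $m$, the ratio $a^{m-1}(a-1)/N$ tends to $1$ as $a\to\infty$. So $N$ cannot be replaced in (5) or (7) by $\theta N$ for any constant $\theta<1$.

For particular matrices, other bounds can be much smaller than $N$. The bound of [4] is $n$ times the largest absolute subdeterminant of $M$, which in (8) is $(m+1)a^m$. This exceeds $N$ when $m$ is fixed and $a$ is large, and is less than $N$ when $a$ is fixed and $m$ is large. Thus Theorem 1.2 contains the whole of [3, Theorem 1.2], but its constant neither dominates nor is dominated by that of [4].

## Section 2: Sensitivity and Existence of Optima

We now allow the two points of Lemma 1.1 to have different right-hand-sides. Nothing in this section is needed for Theorem 1.2 or for (6). We continue to assume (SA)', and put

$$N'=(1+|M_1|)\cdots(1+|M_m|). \tag{9}$$

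**Lemma 2.1:** Let $z,w\ge0$ be real vectors, and let $\delta=\|Mz-Mw\|$. Then some integer vector $g$ satisfies (2) and $\|z+g-w\|<N'(1+\delta)$.

**Proof:** Choose $e$ and $g$ as in the first paragraph of the proof of Lemma 1.1. That paragraph does not use $Mz=Mw$, so (2) holds.

Put $u=w-z-g$, so that $\|Mu\|=\delta$, and suppose that $\|u\|\ge N'(1+\delta)$. The points

$$p^k=z+g+k\,u/\|u\|,\qquad k=0,\dots,N',$$

lie in order on the segment from $z+g$ to $w$. They satisfy $\|Mp^l-Mp^k\|\le N'\delta/\|u\|<1$. In place of (3) we therefore have

$$\bigl|M_i\lfloor p^l\rfloor-M_i\lfloor p^k\rfloor\bigr|<1+|M_i|. \tag{10}$$

So $M\lfloor p^k\rfloor$ takes at most $N'$ values, and for some $k<l$ the vector $h$ of (4) has $Mh=0$.

Some coordinate moves by exactly $1$ at each step, so $h\ne0$. By monotonicity along the segment, $h$ is between $0$ and $\lfloor w\rfloor-\lfloor z+g\rfloor=e-g$. As before, $g+h$ contradicts the choice of $g$.

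Q.E.D.

**Theorem 2.2:** Let $w$ be an optimum of (MIP) with r.h.s. $b'$. Let (P) be either (MIP) or (LP) with r.h.s. $b$. If (P) is consistent, it has an optimum $z^*$ with

$$\|z^*-w\|\le N'\bigl(1+\|b-b'\|\bigr). \tag{11}$$

**Proof:** Let $K$ be the compact set of feasible solutions of (P) that obey the bound (11). Given any $z$ feasible in (P), take $g$ from Lemma 2.1.

Since $g$ is integer, $z+g\in K$, and $w-g$ is feasible in (MIP) with r.h.s. $b'$. The optimality of $w$ gives $fg\le0$, so $f(z+g)\le fz$. Hence $K$ is nonempty, and a minimizer of $f$ on $K$ is optimal in (P).

Q.E.D.

**Corollary 2.3:** Suppose that $G(0)=0$. Then (MIP) and (LP) both have optima for every feasible $b$. Moreover, for feasible $b$ and $b'$,

$$|G(b)-G(b')|\le N'|f|\bigl(1+\|b-b'\|\bigr). \tag{12}$$

**Proof:** By hypothesis, $w=0$ is an optimum of (MIP) with r.h.s. $0$, so Theorem 2.2 supplies the optima. Now apply that theorem to (MIP) with $w$ an optimum for $b'$. Since $|fz^*-fw|\le|f|\,\|z^*-w\|$, we obtain (12).

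Q.E.D.

The existence of optima for rational mixed-integer programs of finite value is due to Meyer [6]. Up to the choice of norm and constants, (11) for (MIP) and (12) are the two estimates that [3] quotes from [2, Theorem 2.1]. The result on which the original proof depends is therefore also a consequence of the count in Lemma 1.1.

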